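# On the Detection Profiles That Admit an MVU Estimator for Target Localization with Censored Binary Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization of a target from the positions of the binary sensors that detect it is studied for a general detection profile in any dimension. This is the problem of estimating location in a location or location-scale family. The profiles that admit a minimum variance unbiased (MVU) estimator are determined. For a known detection radius and at least two reports, it is proven that an MVU estimator exists exactly when the profile is an affine image of a product of normal, exponential and log-gamma densities. No smoothness, support or tail condition is needed. For an unknown radius and at least six reports, the classification is carried out in a class containing all log-concave profiles. Exactly three families occur, built from normal, exponential, gamma and power laws. In particular, noise free detectors with a convex footprint never admit an MVU estimator when the radius is known. When it is unknown, they admit one if and only if the footprint is a simplex.

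| Symbol | Meaning |
|---|---|
| $\theta,\ R$ | Target location in $\mathbb R^d$ and detection radius |
| $f,\ K,\ p$ | Detection profile, the set $\{f>0\}$, and $\log f$ |
| $X=(X_1,\dots,X_n)$ | Locations of the detecting sensors |
| $\bar X$ | Their average |
| $Y$ | The differences $(X_2-X_1,\dots,X_n-X_1)$ |
| $S,\ Z$ | Euclidean length and direction of $(X_1-\bar X,\dots,X_n-\bar X)$ |
| $m(x),\ \Sigma(x)$ | Mean and covariance matrix (divisor $n$) of $x=(x_1,\dots,x_n)$ |
| $h_x(u)$ | $\max_i u\cdot x_i$ |
| $\mathbf 1$ | The vector $(1,\dots,1)$ |
| $E$ | Expectation at $\theta=0$, $R=1$ |

## I. Introduction

In a censored network, only the sensors that detect a target report to the fusion center. With noise free detectors the likelihood is discontinuous and the Cramér–Rao bound is unavailable. Shoari and Seyedi [1] therefore proposed the MVU estimator as the benchmark for localizers. For a spherical footprint they concluded that the center of mass of the possible target region is MVU when the radius is known, and that no MVU estimator exists when it is unknown. Their optimality proof compares only estimators that shift with the data. Shoari [2] made this restriction explicit in one dimension, where an unrestricted MVU estimator is known not to exist for a known radius [3]. Behind these works is a general question: which detection profiles admit an MVU estimator at all?

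For location families on the line the question is classical. Takeuchi [4] studied it under regularity conditions, and Bondesson [5] used Fourier analysis to prove nonexistence for sufficiently light tails. Following an argument of Rao [6], Kagan and Malinovsky [7] linked MVU estimators to sufficiency, assuming that the estimator has all moments and that polynomials in it are dense. The normal, exponential and log-gamma laws are known from work of Dynkin, Ferguson and Pfanzagl [8]–[10] on sufficient statistics for a scalar location.

For an unknown scale, Mattner [11] showed that on the line, with $\log f$ locally integrable and $n\ge3$, only the normal family has a complete sufficient statistic. This does not settle existence, because an MVU estimator can exist without such a statistic [12]. Bondesson [13] characterized the normal and gamma laws by a minimum variance property of one prescribed estimator, the sample mean.

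In this paper the dimension is arbitrary and nothing is assumed about the form of the estimator. Two cases are treated.

I) When the radius is known, we show that an MVU estimator is always sufficient, with no moment condition beyond its finite variance. We then find all densities on $\mathbb R^d$ that admit one (Theorems 1 and 2).

II) When the radius is unknown, an MVU estimator need not be sufficient. We show that it forces a Mellin transform of the likelihood to factor, and we solve the resulting equation in a class containing every log-concave density (Theorem 3). To our knowledge this classification is new even on the line.

Section II formulates the problem. Section III relates MVU estimators to sufficient statistics, and Section IV proves the two classifications. Section V applies them to noise free and isotropic detectors, and Section VI concludes.

## II. Problem Formulation

Sensors form a homogeneous Poisson field in $\mathbb R^d$. A sensor at $x$ detects the target with probability proportional to $f((x-\theta)/R)$, where the *profile* $f$ is a known probability density. We condition on the number $n\ge2$ of reports, so that

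$$X_i=\theta+R\,\varepsilon_i,\qquad \varepsilon_1,\dots,\varepsilon_n\ \text{independent with density } f. \tag{1}$$

We take (1) as the model for any density $f$, with $\theta$ ranging over $\mathbb R^d$. If $R$ is known we set $R=1$. Otherwise it ranges over $(0,\infty)$. Noise free detectors correspond to $f$ uniform on a *footprint* $K$.

Estimators must have finite second moments at every parameter value. An estimator is MVU if, at every parameter value, it has the least total variance among estimators with the same mean function. A scalar estimator, possibly complex, is *null* if its mean vanishes identically. We use two standard facts.

**(F1)** [3] $T$ is MVU if and only if $TU$ has mean zero at every parameter value for every null $U$. Hence MVU estimators are determined by their mean functions and are preserved by sums and linear maps.

**(F2)** [12] If the parameter set is a union of subsets on each of which an estimator $V$ is complete and sufficient, then $V$ is MVU. Indeed, a null $U$ has conditional mean zero given $V$ on each subset.

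**Lemma 1.** *An MVU estimator $T$ of $\theta$ has a version of the form $X_1+\tau(Y)$ if $R$ is known, and of the form $\bar X-S\mu(Z)$ if $R$ is unknown.*

*Proof.* Let $G$ be the group of translations, or of translations and dilations. By uniqueness, for each $g\in G$ we have $T(gX)=gT(X)$ almost surely at every parameter value.

Mix the parameter over a positive density. The law of the sample is then equivalent to the product of Haar measure on $G$ and the law of $Y$, or of $Z$. The function $T-X_1$, or $(T-\bar X)/S$, is a.e. invariant under each $g$. By Fubini's theorem it is a.e. a function of $Y$, or of $Z$. Thus $T$ agrees with an estimator of the stated form at some parameter value, and by equivariance at all of them. ∎

## III. Sufficient Statistics

### A. Known Detection Radius

The null statistics below are of the Fourier type used in [5]. The last step adapts the nonvanishing argument familiar from the Darmois–Skitovich theorem [14].

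**Theorem 1.** *If $R$ is known, an MVU estimator $T$ of $\theta$ is independent of $Y$, and hence is sufficient.*

*Proof.* Put $\Phi(\omega)=E[e^{i\omega\cdot T}\mid Y]$. Since $E|T|^2<\infty$, this is a $C^1$ map from $\mathbb R^d$ to $L^2(Y)$, with $\partial_j\Phi=E[iT_je^{i\omega\cdot T}\mid Y]$.

If $a\in L^2(Y)$ and $E[a\Phi(\omega)]=0$, then $e^{i\omega\cdot T}a(Y)$ is null by Lemma 1. So (F1) gives $E[a\,\partial_j\Phi(\omega)]=0$. Therefore $\partial_j\Phi(\omega)$ is a scalar multiple of $\Phi(\omega)$.

Let $\Omega$ be the component of $\{\Phi\ne0\}$ containing $0$. Along smooth paths in $\Omega$, $\Phi$ solves a linear differential equation with a continuous scalar coefficient. As $\Phi(0)=1$, it is nonrandom on $\Omega$, and equals $\varphi(\omega)=Ee^{i\omega\cdot T}$ there.

Write $\hat f$ for the characteristic function of $f$, and let $\Gamma(\xi)=E\exp\big(i\sum_k\xi_k\cdot(X_k-T)\big)$. The differences $X_k-T$ are functions of $Y$, so

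$$\prod_{k=1}^n\hat f(\xi_k)=\varphi\Big(\sum_k\xi_k\Big)\,\Gamma(\xi)\qquad\text{whenever }\sum_k\xi_k\in\Omega. \tag{2}$$

Suppose $\omega_0\in\partial\Omega$. Then $\Phi(\omega_0)=0$, so $\varphi(\omega_0)=0$. On $\{\sum\xi_k=\omega_0\}$, $\Gamma$ is the Fourier transform, in $(\xi_2,\dots,\xi_n)$, of the law of $Y$ multiplied by $e^{-i\omega_0\cdot\tau(Y)}$. This measure is nonzero, so $\Gamma(\xi^0)\ne0$ for some $\xi^0$ with sum $\omega_0$.

Fix $j$, take $\omega\in\Omega$ close to $\omega_0$, and add $\omega-\omega_0$ to $\xi^0_j$. The right side of (2) is then nonzero, so $\hat f(\xi^0_k)\neq0$ for $k\ne j$. Since $j$ is arbitrary and $n\ge2$, all $\hat f(\xi_k^0)$ are nonzero. But letting $\omega\to\omega_0$ in (2) shows that their product is zero.

Hence $\Omega=\mathbb R^d$, which proves independence. Sufficiency follows because $Y$ is ancillary and $(T,Y)$ determines $X$. ∎

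For a nonzero $w\ge0$ in $L^1$, let $\mathcal F_w=\{c\,w(\cdot-a):c\ge0,\ a\in\mathbb R^d\}$. A convergent sequence of translates cannot escape to infinity, and $w$ has no period. So $\mathcal F_w$ is closed in $L^1$, and $(c,a)$ depends continuously on its nonzero elements.

For $0\le\lambda\le1$, let $[g,h]_\lambda$ equal $g^{1-\lambda}h^\lambda$ where $gh>0$, and zero elsewhere. Call $f$ *geometrically closed* if $g,h\in\mathcal F_f$ implies $[g,h]_\lambda\in\mathcal F_f$ for all $\lambda\in[0,1]$.

**Lemma 2.** *If $R$ is known and an MVU estimator of $\theta$ exists, then $f$ is geometrically closed.*

*Proof.* Let $w^n$ be the density of $T$. By Theorem 1, for almost every $x$ the function $t\mapsto\prod_i f(t+x_i)^{1/n}$ is a multiple of a translate of $w$. By Hölder's inequality it lies in $L^1$ and depends continuously on $x$ in $L^1$. So $w\in L^1$, and the function belongs to $\mathcal F_w$ for every $x$. Taking $x=0$ gives $\mathcal F_w=\mathcal F_f$.

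Taking $x_1=\dots=x_{n-1}$ gives $[g,h]_{1/n}\in\mathcal F_f$. Repeated subdivision in this ratio gives a dense set of $\lambda$, and dominated convergence gives all of $[0,1]$. ∎

### B. Unknown Detection Radius

Consider three types of random vector $\eta\in\mathbb R^d$. Each comes with a statistic $T_0$, whose mean for a sample from $\eta$ is $b_0$.

| Type | Law of $\eta$ | $T_0$ | $b_0$ |
|---|---|---|---|
| I, $0\le r\le d$ | Independent coordinates: $r$ standard normal, $d-r$ standard exponential | Averages of the normal coordinates, minima of the others | $0$ in the normal coordinates, $1/n$ in the others |
| II, $\gamma>0$ | Density $\propto\eta_1^\gamma e^{-\mathbf 1\cdot\eta}$ on $(0,\infty)^d$ | Minima in coordinates $2,\dots,d$, and $\mathbf 1\cdot T_0=\mathbf 1\cdot\bar X$ | $1/n$ in coordinates $2,\dots,d$, and $\mathbf 1\cdot b_0=\gamma+d$ |
| III, $\gamma\ge0$ | Density $\propto(1-\mathbf 1\cdot\eta)^\gamma$ on $\{\eta_j>0,\ \mathbf 1\cdot\eta<1\}$ | Coordinatewise minima | $\mathbf 1/(n(\gamma+d)+1)$ |

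We call $\eta$ *full* if it is normal, purely exponential or uniform, that is, of type I with $r\in\{0,d\}$ or of type III with $\gamma=0$.

**Lemma 3.** *For a sample from $\vartheta+R\eta$ with $(\vartheta,R)$ unknown, $T_0$ is MVU for $\vartheta+Rb_0$. If $\eta$ is full, then $\vartheta+Rb$ has an MVU estimator for every $b\in\mathbb R^d$.*

*Proof.* We apply (F2) to two kinds of one-parameter subfamily. In an exponential family the natural statistic is complete and sufficient. In a family obtained by truncating a fixed function at a variable level of one linear coordinate, the sample extreme of that coordinate is complete and sufficient.

For type I, and for coordinates $j\ge2$ of type II, vary only $\vartheta_j$. For $\mathbf 1\cdot\bar X$ in type II, vary only $R$. For coordinate $j$ of type III, vary $\vartheta_j$ and $R$ with $R+\mathbf 1\cdot\vartheta$ fixed. This proves the first claim.

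Varying only $R$ also shows that $\mathbf 1\cdot\bar X$ is MVU in the purely exponential case, and that $\max_i\mathbf 1\cdot X_i$ is MVU in the uniform case. Subtracting $\mathbf 1\cdot T_0$ gives an MVU estimator of a positive multiple of $R$. In the normal case $S$ is such an estimator, since $(\bar X,S)$ is complete and sufficient. Linearity gives the second claim. ∎

For the converse, call $f$ *regular* if $K$ is open and convex, $p$ is locally Lipschitz on $K$, and $f(x)\le c_0e^{-\delta|x|}$ for some $c_0,\delta>0$. Every log-concave density has a regular version. The next lemma is Rao's argument [6].

**Lemma 4.** *Let $f$ be regular and let $V$ be an MVU estimator of at most linear growth in $X$. Then $E[U\mid V]=0$ for every null $U$ of polynomial growth.*

*Proof.* By (F1), each $V_jU$ is again null and of polynomial growth. By induction, $E[q(V)U]=0$ for every polynomial $q$. The function $E[e^{i\omega\cdot V}U]$ is analytic in a tube around $\mathbb R^d$ and has zero Taylor series at $0$, so it vanishes. ∎

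The following factorization takes the place of sufficiency.

**Lemma 5.** *Let $f$ be regular and $R$ unknown. An MVU estimator $T$ of $\theta$ has a continuous equivariant version of linear growth. Let $\mathcal X$ be the set of nonconstant configurations $x$ with $T(x)=0$. For each $z>0$ the kernel*

$$J(t,x,z)=\int_0^\infty s^{z-1}\prod_{i=1}^nf(t+sx_i)\,ds,\qquad t\in\mathbb R^d,\ x\in\mathcal X, \tag{3}$$

*has rank one: it is a function of $t$ times a function of $x$.*

*Proof.* With $\nu=(n-1)d$, the density of $(\bar X,S,Z)$ at $(t,s,y)$ is proportional to $s^{\nu-1}\prod f(t+sy_i)$. Centered bounded functions of $Z$ are null, so $E[T\mid Z]=0$. Thus in Lemma 1 we may take $\mu(Z)=E[\bar X\mid Z]/E[S\mid Z]$. This is continuous on the sphere by dominated convergence, which proves the first claim.

Let $\zeta\ge0$, and let $a$ be bounded with $E[S^\zeta a(Z)]=0$. Then $S^\zeta a(Z)$ is null, so $E[S^\zeta a(Z)\mid T]=0$ by Lemma 4. Hence $T$ and $Z$ are independent under the law weighted by $S^\zeta$. Their density under that law is proportional to $J(t,x,\nu+\zeta)$, where $x_i=y_i+\mu(y)$.

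The map $x\mapsto J(\cdot,x,z)\in L^1$ is continuous and homogeneous. So for $z\ge\nu$ and all $x,x'\in\mathcal X$, the functions $J(\cdot,x,z)$ and $J(\cdot,x',z)$ are proportional almost everywhere.

Now $J(\cdot,x,z)$ vanishes off the open convex set $\{t:\ t+sx_i\in K\text{ for all }i\text{, for some }s>0\}$. On that set it is positive. It is also continuous there, since a ray meeting $K$ meets $\partial K$ at most twice. Open convex sets that agree a.e. are equal, so proportionality holds everywhere. Finally, the $2\times2$ minors of $J$ are analytic for $\operatorname{Re}z>0$, so they vanish for all $z>0$. ∎

Every nonconstant configuration has exactly one translate in $\mathcal X$, so the differences $x_i-x_j$ may be chosen freely, provided they are not all zero.

## IV. On the Existence of an MVU Estimator

### A. Known Detection Radius

We first determine the support, in the spirit of the characterization of simplices by intersections of translates [15]. We use Yudin's theorem [16]: a finite dimensional space ordered by a closed pointed convex cone, in which every pair has a supremum, is isomorphic to $\mathbb R^k$ with the coordinatewise order.

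**Lemma 6.** *If $f$ is geometrically closed, then in suitable affine coordinates $(y,w)\in\mathbb R^r\times\mathbb R^k$,*

$$f(y,w)=f_0(y)\,e^{-\mathbf 1\cdot w}\ \text{ for } w\in(0,\infty)^k,$$

*and $f=0$ elsewhere, up to a null set. Here $f_0$ is a.e. positive and geometrically closed.*

*Proof.* Sets are compared modulo null sets, and $K_a=K+a$. The case $\lambda=0$ of the hypothesis shows that $K_a\cap K_b$ is null or equals some $K_c$.

The set $C=\{a:K_a\subset K\}$ is closed and is stable under addition. For small $a$ the intersection $K\cap K_a$ is not null, so it equals $K_c$ with $c\in C$ and $c-a\in C$. The group $C-C$ therefore contains a neighborhood of $0$, and equals $\mathbb R^d$. It follows that $K_a\cap K_b$ always contains a translate of $K$. So the preorder $a\le b\iff b-a\in C$ has suprema, and $K_a\cap K_b=K_{a\vee b}$.

Suppose $ja\in C$ for a positive integer $j$, and let $c$ be a supremum of $0,-a,\dots,-(j-1)a$. Then $c-a\le c$, so $a\in C$. Hence $C$ is a closed convex cone. Yudin's theorem, applied modulo $C\cap(-C)$, gives coordinates in which $C=\mathbb R^r\times[0,\infty)^k$.

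Thus $K=\mathbb R^r\times K'$. Represent $K'$ by the open set of points having a neighborhood contained a.e. in it. This set is increasing in each coordinate. It differs from $K'$ by a null set, because almost every $w\in K'$ has $w+(0,\infty)^k\subset K'$ a.e., and the boundary of an increasing set is null. The identity $K_a\cap K_b=K_{a\vee b}$ shows that it is stable under coordinatewise minima. It is therefore a product of intervals $(\kappa_j,\infty)$. Each $\kappa_j$ is finite by the form of $C$, and we translate so that $\kappa_j=0$.

For $v\in[0,\infty)^k$, the restriction of $f$ to $K_{(0,v)}$ lies in $\mathcal F_f$. Comparing supports gives

$$f(y+\beta(v),w+v)=c(v)f(y,w)\quad\text{for a.e. }(y,w)\in K.$$

Here $\beta$ and $c$ are unique and continuous. By composition $\beta$ is additive and $c$ is multiplicative. So $\beta$ is linear and $c(v)=e^{-\lambda\cdot v}$ for some vector $\lambda$. Then $e^{\lambda\cdot w}f(y+\beta(w),w)$ is a.e. independent of $w$. Integrability forces $\lambda_j>0$, and a shear and a rescaling give the stated form. Applying the hypothesis to translates in $y$ shows that $f_0$ is geometrically closed. ∎

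A *log-gamma* variable is the logarithm of a gamma variable of any positive shape.

**Lemma 7.** *An a.e. positive, geometrically closed density $f_0$ on $\mathbb R^r$ is an affine image of a product of normal and log-gamma densities.*

*Proof.* Let $q=\log f_0$. Modulo constants, the translates of $q$ form a convex set. If $r+2$ of them were affinely independent, then sending each convex combination to its translation vector would inject an $(r+1)$-simplex continuously into $\mathbb R^r$. This contradicts invariance of domain. So the translation invariant space $\mathcal V=\operatorname{span}\{1,\ q(\cdot+a)-q:a\in\mathbb R^r\}$ has dimension at most $r+1$.

Translation is continuous for local convergence in measure. Hence a basis $Q$ of $\mathcal V+\mathbb Rq$ satisfies $Q(y+a)=\exp(\sum a_jB_j)Q(y)$ a.e., for fixed matrices $B_j$. Fixing a suitable $y$ shows that $q$ has a real analytic version.

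The derivatives $\partial_jq$ lie in $\mathcal V$. By integrability, $\partial_vq$ is not constant for any $v\neq0$. Thus $1,\partial_1q,\dots,\partial_rq$ is a basis of $\mathcal V$, and

$$\partial_i\nabla q=M_i\nabla q+c_i \tag{4}$$

for constant matrices $M_i$ and vectors $c_i$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball. Integration by parts and the Cauchy–Schwarz inequality give

$$\int\chi^2f_0\,\partial_v^2q\le-\tfrac12\int\chi^2f_0(\partial_vq)^2+2\int f_0(\partial_v\chi)^2 .$$

If $\sup|\nabla\chi|$ is small, the matrix $\int\chi^2f_0\nabla^2q$ is therefore negative definite. Change coordinates so that it equals $-I$.

Differentiating (4) and integrating against $\chi^2f_0$ gives $(M_i)_{jk}=-\int\chi^2f_0\,\partial_i\partial_j\partial_kq$, which is symmetric in all three indices. Differentiating twice gives $M_iM_j=M_jM_i$ in the same way. An orthogonal change of coordinates makes all $M_i$ diagonal. By symmetry, $(M_i)_{jk}=0$ unless $i=j=k$.

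For $i\ne j$, (4) now says that $\partial_i\partial_jq$ is constant. Its weighted integral is zero, so it vanishes. Hence $q=\sum q_j(y_j)$, with each $q_j''$ an affine function of $q_j'$. The solutions with $e^{q_j}$ integrable are normal and, up to affine maps, log-gamma. ∎

**Theorem 2.** *Let $f$ be any probability density on $\mathbb R^d$, let $R$ be known and let $n\ge2$. An MVU estimator of $\theta$ exists if and only if $f$ is the density of $M(\eta-b)$, where $M$ is invertible, $b\in\mathbb R^d$, and the coordinates of $\eta$ are independent and each normal, exponential or log-gamma.*

*Proof.* Necessity follows from Lemmas 2, 6 and 7. For sufficiency take $M=I$ and vary only $\theta_j$. A complete sufficient statistic is the average of the $X_{ij}$, their minimum, or $\log\sum_ie^{X_{ij}}$, respectively. Each has finite variance and mean $\theta_j$ plus a constant, so (F2) applies. ∎

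**Remark 1.** The condition $n\ge2$ is needed. One observation from a Laplace location family is complete, and so is MVU for its mean.

### B. Unknown Detection Radius

In Lemmas 8–10, $f$ is regular, $n\ge3$, and $T$ is an MVU estimator of $\theta$ as in Lemma 5. The poles of (3) in $z$ will restrict $f$ inside $K$. Its growth as $z\to\infty$ will determine $K$.

**Lemma 8.** *At least one of the following holds.*

- *(a) $p(t)=c+v\cdot t$.*
- *(b) $p(t)=c+v\cdot t-\frac12t^{\mathsf T}At$, where $A$ is symmetric, nonzero and singular, and $Am(x)=0$ on $\mathcal X$.*
- *(c) $p(t)=c+v\cdot t+\gamma\log\ell(t)$, where $\gamma\ne0$, $\ell$ is affine, nonconstant and positive on $K$, and $v\cdot m(x)=0$ on $\mathcal X$.*
- *(d) $T=\bar X-\sqrt{\operatorname{tr}(\Lambda\Sigma(X))}\;e$ for a fixed vector $e$ and a positive semidefinite matrix $\Lambda$.*

*Proof.* Assume that $p$ is not affine, and let $H$ be its distributional Hessian on $K$. Put $\Delta=\sum_i\big(p(t+sx_i)-p(t)\big)$. Then $\Delta=O(s)$ locally uniformly, and $\Delta/s\to n\,\partial_mp$ almost everywhere, where $m=m(x)$.

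For $\psi\in C_c^\infty(K)$, expand $e^\Delta$ to second order, and in the linear term move the translations onto $\psi$. This gives

$$\int\psi(t)f(t)^{-n}\prod_if(t+sx_i)\,dt=\int\psi+ns\langle D_1(x),\psi\rangle+\tfrac n2s^2\langle D_2(x),\psi\rangle+o(s^2),$$

where

$$D_1(x)=\partial_mp,\qquad D_2(x)=\operatorname{tr}(H\Sigma(x))+\partial_m^2p+n(\partial_mp)^2 .$$

By Lemma 5 the Mellin transform of the left side has rank one in $(\psi,x)$. It continues meromorphically to $\operatorname{Re}z>-2$, and its minors still vanish there. Its residue at $-1$ is $n\langle D_1,\psi\rangle$. Its product with $z+2$ tends to $\frac n2\langle D_2,\psi\rangle$ as $z\downarrow-2$. Hence each of the families $\{D_1(x)\}$ and $\{D_2(x)\}$ spans a space of dimension at most one.

Let $L=\{w:\partial_wp=0\}$, so that $Hw=0$ for $w\in L$. The statement about $D_1$ gives a vector $e\notin L$ and scalars $\alpha(x)$ with $m(x)-\alpha(x)e\in L$. Then

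$$D_2(x)=\operatorname{tr}(H\Sigma(x))+\alpha(x)^2B,\qquad B=\partial_e^2p+n(\partial_ep)^2. \tag{5}$$

Let $\mathcal E$ be the span of $B$ and the entries of $H$. It contains the nonzero function $g^2$, where $g=\partial_ep$.

*Case 1: $\dim\mathcal E=1$.* Then $H=g^2H_0$ for a constant matrix $H_0\ne0$, so $p$ is smooth by bootstrapping. We have $\nabla g=g^2H_0e$. By uniqueness for this equation along segments, $g$ never vanishes, and $\ell=1/|g|$ is affine.

If $\ell$ is constant, then $H$ is constant and annihilates $e$ and $L$. This is (b).

Otherwise, symmetry of the third derivatives forces $H_0=-\gamma\nabla\ell\,\nabla\ell^{\mathsf T}$, so $p$ has the form in (c). Since $\partial_mp=\gamma(m\cdot\nabla\ell)/\ell+v\cdot m$ is a multiple of $1/\ell$, we get $v\cdot m=0$.

*Case 2: $\dim\mathcal E\ge2$.* Choose a nonzero linear functional $\lambda$ on $\mathcal E$ that vanishes on every $D_2(x)$. The matrices $\Sigma(x)$ span all symmetric matrices, so $\lambda(B)=0$ would force $\lambda=0$ by (5). Therefore

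$$\alpha(x)^2=\operatorname{tr}(\Lambda\Sigma(x)),\qquad\Lambda=-\lambda(H)/\lambda(B).$$

The matrix $\Lambda$ is positive semidefinite and annihilates $L$.

We claim that $L=\{0\}$. If not, take $x\in\mathcal X$ with all differences in $L$. Then $\alpha(x)=0$, so every $x_i\in L$. For $t\in K$ this gives $J(t,x,z)=f(t)^nw(t)^z/z$, where

$$w(t)=\sup\{s:t+sx_i\in K\text{ for all }i\}.$$

The function $w$ is positive and concave, and is finite because $f$ decays. For any $x'\in\mathcal X$, Lemma 5 and uniqueness of Mellin transforms give

$$f(t)^{-n}\prod_if(t+sx_i')=\Psi(s/w(t))$$

with $\Psi$ independent of $t\in K$. Moving $t$ toward the boundary along a nonzero $x_i$ makes $w(t)$ tend to zero, but leaves the left side unchanged for small $s$. So $\Psi(s)=\Psi(\kappa s)$ near $0$ for some $\kappa<1$, and iteration gives $\Psi=1$ near $0$. Thus $D_1(x')=D_2(x')=0$ for every $x'$. By (5), $H=0$, a contradiction.

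Hence $\bar X-T=\alpha e$. If $\Lambda\ne0$, the set $\{X:\operatorname{tr}(\Lambda\Sigma(X))>0\}$ is the complement of a subspace of codimension at least two, so it is connected. The continuous function $\alpha$ has constant sign on it. Absorbing the sign into $e$ gives (d). ∎

The next proof ends with a cumulant calculation related to the characterizations of the normal and gamma laws in [9], [13].

**Lemma 9.** *Assume (d), with $n\ge6$, or with $n\ge4$ and $d\ge2$. Then either $f$ is normal, or $d=1$ and $f$ is an affine image of a gamma density. If the gamma shape exceeds $1$, then $T=\bar X$.*

*Proof.* Let $k=n-2$ and $W=X_1+\dots+X_k$. Let $U$ be a homogeneous polynomial in the differences of $X_1,\dots,X_k$ with $EU=0$. For bounded $a$, the statistic $U\,a(X_{n-1},X_n)$ is null. Lemma 4 and continuity give

$$E\big[U\exp\big(i\omega\cdot T(X_1,\dots,X_k,y,y')\big)\big]=0\qquad(y,y'\in K).$$

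We deduce that

$$E[Ue^{i\omega\cdot W/n}]=0\qquad(\omega\in\mathbb R^d). \tag{6}$$

This is immediate if $\Lambda=0$. Otherwise take $y,y'=t\pm\epsilon w$ with $t\in K$ and $w^{\mathsf T}\Lambda w>0$. Then $\operatorname{tr}(\Lambda\Sigma)=Q+\beta$, where $Q\ge0$ does not depend on $\epsilon$ and $\beta=2\epsilon^2w^{\mathsf T}\Lambda w/n$. So

$$E\Big[U\exp\Big(i\omega\cdot W/n-i(\omega\cdot e)\big(\sqrt{Q+\beta}-\sqrt\beta\,\big)\Big)\Big]=0$$

for small $\beta>0$. The left side is analytic for $\operatorname{Re}\beta>0$, since $|\operatorname{Im}\sqrt{Q+\beta}|\le|\beta|^{1/2}$. It therefore vanishes for all $\beta>0$. Letting $\beta\to\infty$ gives (6).

Continue (6) to small imaginary $\omega$. It says that $U$ also has mean zero when the observations have the tilted density $e^{\xi\cdot x-\kappa(\xi)}f(x)$, where $\kappa$ is the cumulant generating function and $\xi$ is small. Consequently, for two homogeneous polynomials in these differences of equal degree, the second with positive mean, the ratio of their tilted means does not depend on $\xi$.

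Suppose $d\ge2$. Quadratic forms in $X_1-X_2$ give $\nabla^2\kappa(\xi)=c(\xi)\nabla^2\kappa(0)$. In coordinates where $\nabla^2\kappa(0)=I$, we have $\partial_jc=\partial_i(\partial_i\partial_j\kappa)=0$ for $i\ne j$. So $f$ is normal.

Suppose $d=1$, so that $k\ge4$. Put $P=X_1-X_2$, $P'=X_3-X_4$ and $g=\kappa''$. The tilted means of $P^2$, $P^4$ and $P^6$ are

$$2g,\qquad 2g''+12g^2,\qquad 2g''''+60gg''+120g^3 .$$

Comparing $P^4$ with $P^2P'^2$ gives $g''=\lambda g^2$ for a constant $\lambda$. Comparing $P^6$ with $P^4P'^2$ then shows that $g''''=2\lambda g'^2+2\lambda^2g^3$ is a constant multiple of $g^3$.

If $\lambda=0$, then $\kappa$ is a polynomial, and $f$ is normal by Marcinkiewicz's theorem [14]. If $\lambda\ne0$, then $g'^2/g^3$ is constant. So $g^{-1/2}$ is affine and nonconstant, which identifies an affine image of a gamma law.

Finally, let the shape be $\gamma+1>1$. After a linear change, $f$ is a translate of the standard gamma density. Here $T=\bar X-cS$, and $\bar X$ is MVU by Lemma 3. If $c\ne0$, then $S$ is MVU, and so is independent of $Z$ by Lemma 4. Hence $\int\prod f(t+sy_i)\,dt$ is a function of $s$ times a function of $y$. But with $y_*=\min y_i$, this integral is a constant times

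$$e^{nsy_*}\int_0^\infty e^{-nt}\prod_i\big(t+s(y_i-y_*)\big)^\gamma\,dt .$$

Its exponential rate $ny_*$ as $s\to\infty$ is not constant on the sphere of values of $Z$. So $c=0$. ∎

In cases (a) and (b), set $\ell\equiv1$. Call $t_0\in\partial K$ *free* if $\ell(t_0)>0$ and $K$ has a unique outer unit normal there. Let $\mathcal N$ be the set of these normals. A closed convex set with interior is the intersection of its supporting half-spaces at points with a unique normal [17, Theorem 18.8]. Hence

$$K=\{\ell>0\}\cap\operatorname{int}\bigcap_{u\in\mathcal N}\{t:u\cdot t\le k_u\},\qquad k_u=\sup_{t\in K}u\cdot t. \tag{7}$$

At a free point with normal $u$, every direction $w$ with $u\cdot w<0$ points into $K$.

**Lemma 10.** *In cases (a)–(c), at least one of the following holds.*

- *(i) $h_x(u)=0$ for all $x\in\mathcal X$ and $u\in\mathcal N$.*
- *(ii) Case (a) holds, and there is $\rho:\mathcal X\to(0,\infty)$ such that $v\cdot m(x)/\rho(x)$ and each $h_x(u)/\rho(x)$, $u\in\mathcal N$, are independent of $x$.*

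*Proof.* Extend $p$ to $\{\ell>0\}$ by its formula, and let $s_0(x)=\sup\{s:1+s\nabla\ell\cdot x_i>0\text{ for all }i\}$. For $0\le s<s_0(x)$, Lemma 8 gives $\prod_i e^{p(t+s\ell(t)x_i)}=e^{np(t)}F_x(s)$. In cases (a) and (b), with $A=0$ in (a),

$$F_x(s)=\exp\big(ns\,v\cdot m(x)-\tfrac n2s^2\operatorname{tr}(A\Sigma(x))\big).$$

In case (c),

$$F_x(s)=\prod_i(1+s\nabla\ell\cdot x_i)^\gamma .$$

Let $I(t,x)$ be the interval of $s>0$ for which all $t+s\ell(t)x_i$ lie in $K$. By Lemma 5, $\tilde J(t,x,z)=\int_{I(t,x)}s^{z-1}F_x(s)\,ds$ has rank one.

Assume that (i) fails. We construct a rank one kernel

$$G(t,x,z)=\int_0^{\beta(t,x)}s^{z-1}F_x(s)\,ds,$$

a configuration $x^0$ and points $t_j$, such that $\beta(t_j,x)>0$ for all $x$ and $\beta(t_j,x^0)\to0$.

*First possibility: $h_{x^0}(u)>0$ for some $x^0$ and $u\in\mathcal N$.* For $t\in K$ write $I(t,x)=(0,\beta(t,x))$ and take $G=\tilde J$. Let $t_j\in K$ tend to a free point with normal $u$.

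*Second possibility: all $h_x(u)\le0$, and $h_{x^0}(u)<0$ for some $x^0$ and $u$.* By (7), $I(t,x)=(\beta(t,x),s_0(x))$, where we put $\beta=s_0$ if the interval is empty. Also $\beta=0$ on $K$. Fix $t_*\in K$ and take $G(t,x,z)=\tilde J(t_*,x,z)-\tilde J(t,x,z)$. Let $t_j=t_0+u/j$, where $t_0$ is free with normal $u$. Then $t_j\notin\bar K$, so $\beta(t_j,x)>0$. Every $x^0_i$ points into $K$ at $t_0$, so $\beta(t_j,x^0)=O(1/j)$.

In both situations, rank one at $z=1$ gives $\beta(t_j,x)\to0$ for every $x$. Since $G^{1/z}\to\beta$ as $z\to\infty$, rank one also gives $\beta(t_j,x)=\beta(t_j,x^0)/\rho(x)$ for large $j$, with $\rho(x)>0$. Thus, for a constant $c(x)$,

$$\int_0^{\beta/\rho(x)}F_x(s)\,ds=c(x)\int_0^\beta F_{x^0}(s)\,ds$$

along a sequence $\beta\to0$. Both sides are analytic near $0$, so they agree there. Differentiating and using $F_x(0)=1$ gives

$$F_x(s/\rho(x))=F_{x^0}(s)\quad\text{near }s=0. \tag{8}$$

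In case (b), (8) makes $\operatorname{tr}(A\Sigma(x))/\rho(x)^2$ constant. This is impossible, because the trace is zero when the differences lie in $\ker A$ and is nonzero for some other configuration. In case (c), (8) makes the multiset $\{\nabla\ell\cdot x_i/\rho(x)\}$ constant. This is also impossible, because it can have two or three distinct values. So case (a) holds.

For $t\in K$, the interval $I(t,x/\rho(x))$ is independent of $x$. In the first situation this follows by letting $z\to\infty$ as above. In the second, the interval is $(0,\infty)$. By (8), $J(t,x/\rho(x),z)$ is independent of $x$ for $t\in K$, and by rank one for all $t$. Uniqueness of Mellin transforms then shows that $I(t,x/\rho(x))$ is independent of $x$ for all $t$.

These intervals determine $h_x(u)/\rho(x)$. Indeed, at a free point $t_0$ with normal $u$, the points $t_0-s\lambda u+sx_i/\rho(x)$ all lie in $K$ for small $s>0$ exactly when $\lambda>h_x(u)/\rho(x)$. Finally, (8) determines $v\cdot m(x)/\rho(x)$. ∎

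**Lemma 11.** *For $n\ge3$, the functions $X\mapsto h_X(u)$ for distinct unit vectors $u$, together with the coordinates of $\bar X$, are linearly independent.*

*Proof.* Suppose a finite relation $\sum c_uh_X(u)+w\cdot\bar X=0$ holds. The samples $(y,0,\dots,0)$ and $(y,y,0,\dots,0)$ have the same maxima, so $w=0$.

Take $y$ orthogonal to none of the $u$, and $X=(y,y',0,\dots,0)$. Then $\sum_{u\cdot y<0}c_u\max(u\cdot y',0)$ is constant for $y'$ near $0$. Its terms fail to be differentiable on distinct hyperplanes, so their coefficients vanish. Replacing $y$ by $-y$ treats the remaining $u$. ∎

**Theorem 3.** *Let $f$ be regular, for instance log-concave, and let $R$ be unknown. Suppose $n\ge6$, or $n\ge4$ and $d\ge2$. An MVU estimator of $\theta$ exists if and only if $f$ is the density of $M(\eta-b)$, where $M$ is invertible, $\eta$ is of type I, II or III, and either $\eta$ is full or $b=b_0$.*

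*Proof.* Sufficiency is Lemma 3. For necessity apply Lemma 8.

In case (d), Lemma 9 gives a normal law or a gamma law. The gamma shape is at least $1$ because $f$ is bounded. Shape $1$ is full. A larger shape is of type II with $T=\bar X$, and unbiasedness gives $b=b_0$.

In the other cases apply Lemma 10. By integrability, $K$ cannot be invariant under a direction along which $p$ is affine. In cases (a) and (c) this means that $K$ contains no line, since $\ell$ is constant on any line in $K$.

*Alternative (ii).* The functions $h_X(u)$, $u\in\mathcal N$, and $v\cdot\bar X$ lie in the span of $d+1$ functions: the coordinates of $T(X)$, and $\rho(X-T(X))$. If $v=0$, Lemma 11 gives $|\mathcal N|\le d+1$. Since $K$ is then bounded, it is a simplex and $f$ is uniform. If $v\neq0$, Lemma 11 gives $|\mathcal N|\le d$. Since $K$ contains no line, it is an affine image of an orthant and $f$ is purely exponential. Both laws are full.

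*Alternative (i).* Now $u\cdot T=\max_iu\cdot X_i$ for $u\in\mathcal N$. In the coordinate $k_u-u\cdot t$, therefore, $T$ is the sample minimum. Let $\mathcal W=\{w:w\cdot T\equiv w\cdot\bar X\}$. By Lemma 11, $\mathcal N$ is linearly independent modulo $\mathcal W$.

In case (a), $|\mathcal N|\le d$, and $f$ is purely exponential as before.

In case (b), $\mathcal W$ contains the range of $A$. This range and $\mathcal N$ span $\mathbb R^d$, because a vector orthogonal to both would be a direction of invariance of $K$ along which $p$ is affine. Use as coordinates the functions $k_u-u\cdot t$ and the inner products with a basis of the range of $A$. The density factors, and integrability makes it of type I after standardization. The estimator becomes $T_0$.

In case (c) with $v\ne0$, we have $v\in\mathcal W$, so $|\mathcal N|\le d-1$. As $K$ contains no line, $\mathcal N$ and $\nabla\ell$ form a basis. In the coordinates $\ell$ and $k_u-u\cdot t$, $K$ is the orthant. Boundedness of $f$ gives $\gamma>0$, and integrability gives positive exponential rates. After rescaling, $f$ is of type II. Since $v\cdot T=v\cdot\bar X$, the estimator becomes $T_0$.

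In case (c) with $v=0$, the density is a multiple of $\ell^\gamma$, so exponential decay forces $K$ to be bounded. By (7) and $|\mathcal N|\le d$, $K$ is a simplex with one facet in $\{\ell=0\}$. Boundedness of $f$ gives $\gamma>0$. Thus $f$ is of type III, and the estimator becomes $T_0$.

In the last three cases $T_0(\eta_1,\dots,\eta_n)=M^{-1}T(\varepsilon_1,\dots,\varepsilon_n)+b$, where here $\eta_i=M^{-1}\varepsilon_i+b$ denotes the $i$th transformed observation. Taking means gives $b=b_0$. ∎

**Remark 2.** The tail condition cannot simply be dropped. Take a density proportional to $(1+\mathbf 1\cdot\eta)^{-\gamma}$ on the orthant, with $\gamma>d+2$. The proof of Lemma 3, with $R-\mathbf 1\cdot\vartheta$ held fixed, shows that the coordinatewise minimum is MVU for its mean.

## V. Noise Free and Isotropic Detectors

### A. When the Detection Radius Is Known

No uniform density appears in Theorem 2. So noise free detectors admit no MVU estimator in model (1), whatever the footprint and the dimension. The center of mass studied in [1] is the best equivariant estimator, but at every target location some unbiased estimator has smaller variance. To see this, take one that is better at some location and translate it.

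Exponential and log-gamma laws are not symmetric. An isotropic profile therefore admits an MVU estimator if and only if it is normal.

### B. When the Detection Radius Is Unknown

A noise free convex footprint falls under case (a), where the proof uses only $n\ge3$. For such $n$, an MVU estimator exists if and only if the footprint is a simplex. A ball is a simplex only when $d=1$. This accounts both for the nonexistence asserted in [1] and for the one dimensional exception in [2].

For a simplex $K$ with centroid $c_K$, let $\hat c$ and $\hat R$ be the centroid and scale of the smallest positive homothet of $K$ whose closure contains the reports. The minimum of each barycentric coordinate has mean $1/(nd+1)$. By the proof of Lemma 3, the MVU estimator is

$$\hat\theta=\hat c-\frac{nd+1}{(n-1)d}\,\hat R\,c_K .$$

All supports in Theorem 3 are polyhedral. So for $d\ge2$ and $n\ge4$, a regular isotropic profile again admits an MVU estimator if and only if it is normal. For example, Rayleigh fading with path loss exponent $\alpha\ge1$ gives the detection probability $\exp(-(|x-\theta|/R)^\alpha)$. Whether or not $R$ is known, an MVU estimator then exists exactly for the free space exponent $\alpha=2$.

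## VI. Conclusion

The detection profiles that admit an MVU location estimator have been classified in every dimension. For a known radius the result covers all densities and all $n\ge2$, and only affine images of products of normal, exponential and log-gamma laws occur. For an unknown radius it covers all regular profiles with $n\ge6$, or $n\ge4$ when $d\ge2$, and three explicit families occur. Neither list contains the other, so knowledge of the radius can create an MVU estimator or destroy one.

With an unknown radius, heavy tails, nonconvex supports, rougher profiles and the smallest sample sizes are not settled here. Bounded deployment regions are not treated in either case.
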